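# On a Short Proof of the Tawhid–Gowda Theorem for *H*-Differentiable Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawhid and Gowda (2000) considered the nonlinear complementarity problem for a function $f$ having, at a point $\bar x$, a compact $H$-differential with the row-$\mathbf P_0$-property. They proved that $\bar x$ is a local minimizer of the Fischer–Burmeister merit function if and only if it is a stationary point, and if and only if it solves the problem.

We give a short, self-contained proof of this theorem. The proof does not use compactness, and it needs only that the convex hull of the $H$-differential consist of $\mathbf P_0$-matrices.

**Keywords:** $H$-differential, nonlinear complementarity problem, Fischer–Burmeister function, merit function, row-$\mathbf P_0$-property

## 1. Introduction

In [13], Tawhid and Gowda applied the $H$-differentials of Gowda and Ravindran [7] to the problem NCP($f$) of finding, for a given $f:R^n\to R^n$, a vector $x$ with
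$$x\ge 0,\qquad f(x)\ge 0,\qquad x^Tf(x)=0 .$$
The solutions are the zeros of the Fischer–Burmeister function $\Phi$ [4], and hence of the merit function $\Psi=\frac12\|\Phi\|^2$. The central result of [13] is its Theorem 8. It states that if $f$ has a compact $H$-differential $T$ at $\bar x$ with the row-$\mathbf P_0$-property, then
$$\bar x\text{ is a local minimizer of }\Psi\iff 0\in\overline{co}\,T_\Psi\iff \bar x\text{ solves NCP}(f),$$
where $T_\Psi$ is an $H$-differential of $\Psi$ built from $T$. Earlier results of this kind are due to Geiger and Kanzow [6] for monotone $C^1$ functions, Facchinei and Soares [2] for $C^1$ $\mathbf P_0$-functions, and Fischer [5] for locally Lipschitzian functions. Further work under $H$-differentiability appears in [11, 12].

The proof in [13] first computes, case by case, an $H$-differential of the nonsmooth map $\Phi$. Its members have the form $VA+W$, with $A\in T$ and variable diagonal matrices $V,W$. Convex combinations of these are handled by Carathéodory's theorem and a result on matrix sets from [10]. Limits of convex combinations are handled by a second use of Carathéodory's theorem and by compactness.

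In this paper, we do not differentiate $\Phi$. As in the smooth theory [2, 6], we differentiate the square of the scalar Fischer–Burmeister function. This exhibits $T_\Psi$ as the image of $T$ under a single affine map, so the convex hull can be taken on $T$ itself. At a nonsolution, the sign argument of [2] then bounds all of $co\,T_\Psi$ away from zero, and passing to the closure needs no further work.

The individual ingredients are known and are credited where they occur; our contribution is the shorter route. We prove each of them, assuming only calculus, elementary linear algebra, and the separation of a point from a closed convex set. The proof occupies Sections 2–5. Section 6, which is not needed for it, derives Theorems 6, 7, 9 and 10 of [13] from one similar argument.

## 2. Preliminaries

For $z\in R^n$, let $\operatorname{supp}z=\{i:z_i\ne0\}$. For an index set $\alpha$, we write $z_\alpha$ for the corresponding subvector and $A_{\alpha\alpha}$ for the principal submatrix. The convex hull of a set $E$ is $co\,E$, and its closure is $\overline{co}\,E$.

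**Definition 1** ([7])**.** A nonempty set $T\subseteq R^{m\times n}$ is an *$H$-differential* of $g:R^n\to R^m$ at $\bar x$ if every sequence $x^k\to\bar x$ has a subsequence along which, for some fixed $A\in T$,
$$g(x^k)-g(\bar x)=A(x^k-\bar x)+o(\|x^k-\bar x\|).$$

We use the sign definition of $\mathbf P_0$- and $\mathbf P$-matrices, as in [13, Definition 2].

**Definition 2.** A matrix $A\in R^{n\times n}$ *reverses* a nonzero vector $z$ if $z_i(Az)_i<0$ for all $i\in\operatorname{supp}z$. It is a *$\mathbf P_0$-matrix* if it reverses no nonzero vector. It is a *$\mathbf P$-matrix* if each nonzero $z$ has an index $i$ with $z_i(Az)_i>0$.

A *row representative* of a set $T\subseteq R^{n\times n}$ is a matrix whose $i$th row, for each $i$, is the $i$th row of some member of $T$. The set has the *row-$\mathbf P_0$-property* (*row-$\mathbf P$-property*) if all its row representatives are $\mathbf P_0$-matrices ($\mathbf P$-matrices).

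Part (i) of the next lemma is contained in [13, Corollary 1], and its row-by-row idea goes back to [10]. Part (ii) is classical [3].

**Lemma 1.**

(i) *If $T$ has the row-$\mathbf P_0$-property, then every $A\in co\,T$ is a $\mathbf P_0$-matrix.*

(ii) *If $A$ is a $\mathbf P_0$-matrix, then so is $A^T$.*

**Proof:** (i) Suppose $A\in co\,T$ reverses $z$. For each $i\in\operatorname{supp}z$, the negative number $z_i(Az)_i$ is a convex combination of numbers $z_i(Cz)_i$ with $C\in T$. Hence $z_i(C^iz)_i<0$ for some $C^i\in T$. A row representative that takes its $i$th row from $C^i$ for each such $i$ reverses $z$, a contradiction.

(ii) Suppose $A^T$ reverses $y$, and let $\alpha=\operatorname{supp}y$. Let $D$ be the diagonal matrix with entries $d_i=-(A^Ty)_i/y_i>0$, $i\in\alpha$. Then $(A_{\alpha\alpha}+D)^Ty_\alpha=0$, so $A_{\alpha\alpha}+D$ is singular. Take a nonzero null vector of $A_{\alpha\alpha}+D$ and extend it by zeros to $z\in R^n$. Then $z_i(Az)_i=-d_iz_i^2<0$ on $\operatorname{supp}z$, so $A$ reverses $z$, a contradiction. □

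## 3. A necessary condition for a local minimum

The following is Theorem 3 of [13], with the same separation argument.

**Lemma 2.** *If $g:R^n\to R$ has an $H$-differential $G$ at a local minimizer $\bar x$, then $0\in\overline{co}\,G$.*

**Proof:** Otherwise, separation gives a vector $d$ with $Ad<0$ for all $A\in G$. Along a subsequence, and for some $A\in G$, we then have
$$g(\bar x+d/k)-g(\bar x)=Ad/k+o(1/k).$$
This is negative for large $k$, contrary to local minimality. □

## 4. An *H*-differential of the merit function

For $(a,b)\in R^2$, put
$$\rho=\sqrt{a^2+b^2},\qquad \phi(a,b)=a+b-\rho,\qquad \psi=\tfrac12\phi^2 .$$
Then $\phi(a,b)=0$ exactly when $a\ge0$, $b\ge0$ and $ab=0$. By definition,
$$\Phi_i(x)=\phi(x_i,f_i(x)),\qquad \Psi(x)=\sum_{i=1}^n\psi(x_i,f_i(x)).$$

We recall the standard properties of $\psi$ (see [2, 6]). It is differentiable everywhere, since it is smooth away from the origin and is $O(\rho^2)$ at the origin. Its gradient vanishes where $\phi=0$, since these points minimize $\psi$. Where $\phi\ne0$,
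$$\partial_a\psi=\phi\cdot(1-a/\rho),\qquad \partial_b\psi=\phi\cdot(1-b/\rho).$$
Both factors in parentheses are positive, because $a=\rho$ or $b=\rho$ would force $\phi=0$.

Fix $\bar x$, and let $(p_i,q_i)$ be the gradient of $\psi$ at $(\bar x_i,f_i(\bar x))$. We have shown that
$$p_iq_i>0\ \text{ if }\Phi_i(\bar x)\ne0,\qquad p_i=q_i=0\ \text{ if }\Phi_i(\bar x)=0. \tag{1}$$

**Lemma 3.** *If $T$ is an $H$-differential of $f$ at $\bar x$, then*
$$T_\Psi:=\{p^T+q^TA: A\in T\} \tag{2}$$
*is an $H$-differential of $\Psi$ at $\bar x$.*

**Proof:** Given $h^k\to0$, choose a subsequence and $A\in T$ with $f(\bar x+h^k)-f(\bar x)=Ah^k+o(\|h^k\|)$. This increment is $O(\|h^k\|)$, so the differentiability of $\psi$ gives
$$\Psi(\bar x+h^k)-\Psi(\bar x)=p^Th^k+q^TAh^k+o(\|h^k\|).\qquad\square$$

**Remark.** The set (2) is exactly the set in Theorem 8 of [13]. There it is written as the set of vectors $\Phi(\bar x)^T(VA+W)$, where $A$ runs through $T$, $V=diag(v_i)$ and $W=diag(w_i)$. Whenever $\rho_i=\sqrt{\bar x_i^2+f_i(\bar x)^2}>0$, the entries are
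$$v_i=1-f_i(\bar x)/\rho_i,\qquad w_i=1-\bar x_i/\rho_i .$$
At indices with $\rho_i=0$, several values are allowed, but they are multiplied by $\Phi_i(\bar x)=0$. Thus $\Phi(\bar x)^TV=q^T$ and $\Phi(\bar x)^TW=p^T$ for every allowed choice.

## 5. Minimizers and stationary points under $\mathbf P_0$-conditions

**Theorem 1.** *Let $f:R^n\to R^n$ have an $H$-differential $T$ at $\bar x$. Suppose that $T$ has the row-$\mathbf P_0$-property or, more generally, that $co\,T$ consists of $\mathbf P_0$-matrices. Let $\Phi$ be the Fischer–Burmeister function, let $\Psi=\frac12\|\Phi\|^2$, and let $T_\Psi$ be given by* (2). *Then the following are equivalent:*

(a) *$\bar x$ is a local minimizer of $\Psi$.*

(b) $0\in\overline{co}\,T_\Psi$.

(c) *$\bar x$ solves* NCP($f$).

**Proof:** Since $\Psi\ge0$, (c) implies (a). By Lemmas 2 and 3, (a) implies (b).

Suppose (c) fails. By (1), $q\neq0$ and $\delta:=\min\{|p_i|:i\in\operatorname{supp}q\}>0$. By (2), every element of $co\,T_\Psi$ has the form $(p+A^Tq)^T$ with $A\in co\,T$. By Lemma 1, $A^T$ does not reverse $q$, so $q_i(A^Tq)_i\ge0$ for some $i\in\operatorname{supp}q$. Since $p_i$ has the sign of $q_i$,
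$$\|p+A^Tq\|\ \ge\ |p_i+(A^Tq)_i|\ \ge\ |p_i|\ \ge\ \delta .$$
As $\delta$ does not depend on $A$, (b) fails. □

Theorem 8 of [13] is the case in which $T$ is compact and has the row-$\mathbf P_0$-property. The next two examples concern the hypothesis on $co\,T$.

**Example 1.** The hypothesis is strictly weaker than the row-$\mathbf P_0$-property. Let $T$ be the set of all skew-symmetric $2\times2$ matrices, which is convex and unbounded. Its members are $\mathbf P_0$-matrices because $z^TAz=0$ for all $z$. However, the row representative $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ reverses $(1,-1)^T$.

**Example 2.** It is not enough for the members of $T$ to be $\mathbf P_0$-matrices. Let
$$A=\begin{pmatrix}1&-4\\0&1\end{pmatrix},\qquad \bar x=(1,1)^T,\qquad f(x)=\bar x+A(x-\bar x).$$
Then $T=\{A,A^T\}$ is an $H$-differential of $f$ at $\bar x$ consisting of $\mathbf P$-matrices. Here $p=q$ is a positive multiple of $(1,1)^T$, and $\frac12(A+A^T)q=-q$. Thus (b) holds, while (c) fails.

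**Remark.** Beyond the description of its zeros, the proof uses only that $\psi$ is differentiable and satisfies (1). Both properties hold whenever $\phi$ is locally Lipschitzian, has the same zeros as above, and is differentiable with positive partial derivatives off its zero set. Theorem 1, with $T_\Psi$ defined by (2), therefore also holds for the following functions.

- The function $a+b-\sqrt{a^2+2\mu ab+b^2}$, $|\mu|<1$, of Kanzow and Kleinmichel [9]. Positivity of the derivative in $a$ follows from $a^2+2\mu ab+b^2=(a+\mu b)^2+(1-\mu^2)b^2$, and the derivative in $b$ is symmetric.
- The penalized function $\lambda(a+b-\rho)+(1-\lambda)a_+b_+$, $0<\lambda<1$, of Chen, Chen and Kanzow [1]. Off the zero set, $a_+b_+$ is differentiable with nonnegative partial derivatives.

## 6. General NCP functions under $\mathbf P_0$- and $\mathbf P$-conditions

Theorems 6, 7, 9 and 10 of [13] allow $V$ and $W$ to vary, and they do not take closures. For these, the two halves of the proof of Lemma 1 can be run together. (For related results on row-wise convex combinations, see [8, 10].)

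**Theorem 2.** *Let $T\subseteq R^{n\times n}$ and $0\ne u\in R^n$. Let $B$ be a convex combination of matrices $VA+W$ with $A\in T$, $V=diag(v_i)$ and $W=diag(w_i)$. Assume one of the following:*

(i) *$T$ has the row-$\mathbf P_0$-property, and in every term $v_i\ge0$ and $w_i>0$ on $\operatorname{supp}u$.*

(ii) *$T$ has the row-$\mathbf P$-property, and in every term $v_i,w_i\ge0$ and $v_i+w_i>0$ on $\operatorname{supp}u$.*

*Then $u^TB\ne0$.*

**Proof:** Suppose $u^TB=0$, and let $\alpha=\operatorname{supp}u$. Then $B_{\alpha\alpha}$ is singular, so some nonzero $z$ supported in $\alpha$ satisfies $(Bz)_\alpha=0$. For each $i\in\operatorname{supp}z$, since $z_i(Bz)_i=0$, some term of the combination satisfies
$$v_i\,z_i(Az)_i+w_iz_i^2\le0 .$$
This forces $v_i>0$ and $z_i(Az)_i\le0$, with strict inequality in case (i). Taking the $i$th row from this $A$, for each $i\in\operatorname{supp}z$, gives a row representative that contradicts the hypothesis on $T$. □

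**Corollary 1** ([13, Theorems 6, 7, 9, 10])**.** *Let $\Phi$ be any NCP function for* NCP($f$)*, and let $T$ be an $H$-differential of $f$ at $\bar x$. Let $G$ be the set of vectors $\Phi(\bar x)^T(VA+W)$, where $A\in T$ and the diagonal matrices $V,W$ satisfy the first condition in a row of the table whenever $\Phi_i(\bar x)\ne0$. If $T$ satisfies the second condition in that row, then the third is equivalent to $\Phi(\bar x)=0$.*

| Condition on $V,W$ | Condition on $T$ | Stationarity |
|---|---|---|
| $v_iw_i>0$ | all members are $\mathbf P_0$ | $0\in G$ |
| $v_i\ge0,\ w_i>0$ | row-$\mathbf P_0$ | $0\in co\,G$ |
| $v_iw_i\ge0,\ v_i+w_i\ne0$ | all members are $\mathbf P$ | $0\in G$ |
| $v_i,w_i\ge0,\ v_i+w_i\ne0$ | row-$\mathbf P$ | $0\in co\,G$ |

**Proof:** Put $u=\Phi(\bar x)$. If $u=0$, then $G=\{0\}$. Let $u\ne0$. The second and fourth rows follow directly from Theorem 2. In the first and third, suppose $u^T(VA+W)=0$. Change the signs of $u_i$, $v_i$ and $w_i$ wherever $v_i+w_i<0$. This leaves $u^TV$ and $u^TW$ unchanged, and Theorem 2 applied to the set $\{A\}$ gives a contradiction. □

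## Concluding remarks

The variable diagonal entries in the $H$-differential of the Fischer–Burmeister function occur only at indices where $\Phi_i(\bar x)=0$, so they have no effect on the merit function. Once they are discarded, the theorem of Tawhid and Gowda follows from the sign argument of the smooth case, and compactness is unnecessary. We have not treated the constrained optimality condition or the regularity results of [13, Theorems 4, 11, 12], on which that theorem does not depend.
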